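# Inverse M-Kernels of Finite Order: Isotropic Non-Negative Interpolation Can Converge in the Plane but Not in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel model with $N$ centers is non-negative everywhere once it is non-negative at the centers, provided that all Gram matrices on at most $N+1$ points are inverse M-matrices. We say that such a kernel has *order* $N+1$. Kim showed that the exponential kernel on the line has every order, and raised the problem of multi-dimensional inputs. We show that every finite order is attained in every dimension by $e^{-|x-y|^\alpha}$ with small $\alpha$. As $\alpha\to0$, its largest order is $(8+o(1))\alpha^{-1}\log(1/\alpha)$ in the plane and $\Theta(1/\alpha)$ in dimension three or more. The logarithm decides whether the model can approximate. In the plane, an exponent depending only on $N$ makes interpolation preserve non-negativity at all $N$-point designs and converge uniformly for all continuous targets along well-spread designs. On $\mathbb R^d$ with $d\ge3$, no sequence of continuous isotropic positive definite kernels does both: for large $N$, one fixed positive function stays at uniform distance at least $1/10$ from every $N$-center model whose kernel has order $N+1$.

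## 1 Introduction

Densities, intensities and many regression functions cannot be negative. A kernel estimator of such a function faces infinitely many constraints, one for each input. It is therefore valuable to know when the constraints at the data points imply all the others.

Kim [9] connected this question with M-matrix theory. If all Gram matrices of a kernel are inverse M-matrices, then the $N$ constraints at the data suffice. The exponential kernel on the line has this property and gives a linear universal approximator of non-negative functions. In several dimensions, the guarantee in [9] requires adding $N-2$ to the diagonal of the constraint matrix, which removes most of the model's flexibility.

We start from the observation that a model with $N$ centers only involves Gram matrices of size $N+1$. We ask which kernels have the inverse M-property up to that size, for all positions of the points and with no diagonal shift. The kernel may depend on $N$, but not on the design. For $e^{-|x-y|^\alpha}$ with $0<\alpha<1$, the largest admissible size is as follows.

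| Input space | Largest order |
|---|---|
| $\mathbb R$ | infinite |
| $\mathbb R^2$ | $(8+o(1))\,\alpha^{-1}\log(1/\alpha)$ as $\alpha\to0$ |
| $\mathbb R^d$, $d\ge3$ | between $1.44/\alpha$ and $3+5.2/\alpha$ |

In the plane we can thus let $N\alpha\to\infty$, and we prove that this makes the interpolants converge along well-spread designs. For $d\ge3$ we prove a lower bound that covers all continuous isotropic positive definite kernels. For arbitrary metric spaces and $\alpha\le1/2$, we determine the worst-case order to within one point. To our knowledge, these thresholds and the separation between dimensions two and three are new.

Section 2 reviews earlier work and the facts on M-matrices that we need. Section 3 constructs kernels of finite order and treats the plane. Section 4 proves the lower bound for $d\ge3$, and Section 5 discusses limitations.

## 2 Background

### 2.1 Linear Approximators and Non-Negativity

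Let $k$ be a symmetric kernel on $\mathcal X$, and let $X$ be a finite set with invertible Gram matrix $K_X$. Write $\mathbf k_X(y)=(k(z,y))_{z\in X}$. The interpolation weights and the interpolant of data $v$ are

$$\lambda(y)=K_X^{-1}\mathbf k_X(y),\qquad I_Xv(y)=\sum_{z\in X}\lambda_z(y)v(z).\tag{1}$$

The unshifted model of [9] is

$$f=\sum_{z\in X}c_zk(z,\cdot),\qquad K_Xc\ge0.\tag{2}$$

Its members are non-negative everywhere exactly when $\lambda(y)\ge0$ for all $y$. For a positive definite kernel, the constraint then loses nothing. Replacing a non-negative function in the reproducing kernel Hilbert space (RKHS) by its interpolant keeps its data values and its non-negativity, and does not increase its norm.

### 2.2 Known Ways to Obtain Inverse M-Matrices

Johnson and Smith [7] proved that adding $n-3$ to the diagonal turns a normalized strict path product matrix of size $n$ into an inverse M-matrix. This is applied in [9] to $e^{-\|x-y\|_1}$. As a guarantee for all designs, that shift cannot be reduced. Take $x=(0,0)$, $y=(L,L)$, and $n-2$ equally spaced points between $(0,L)$ and $(L,0)$. With shift $s$, the Schur complement entry at $(x,y)$ is $e^{-2L}\big(1-\frac{n-2}{1+s}+o(1)\big)$ as $L\to\infty$, which is negative for $s<n-3$.

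Large entrywise powers offer another route [8], but the required power depends on the matrix, and hence on the design. Deza and Maehara [4] showed that a power of order $1/n$ makes every $n$-point metric Euclidean. This yields positive definite Gram matrices but does not control the signs in their inverses. On the negative side, the multivariate $\ell^1$ exponential kernel and the Gaussian kernel violate the related condition $\|\lambda(y)\|_1\le1$ [11].

### 2.3 M-Matrix Theory

An *inverse M-matrix* is an invertible, entrywise non-negative matrix whose inverse has non-positive off-diagonal entries. A symmetric matrix is of this type if and only if it is positive definite and its inverse has that sign pattern. We use the following known result ([6]; see also Lemma 1 of [9]).

**Lemma 1.** *Let $Y$ and $Z$ be disjoint, and let $K_{Y\cup Z}$ be a symmetric inverse M-matrix. For all $x,y\in Y$,*

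$$K_Z^{-1}\mathbf k_Z(y)\ge0,\qquad \mathbf k_Z(x)^\top K_Z^{-1}\mathbf k_Z(y)\le k(x,y).$$

## 3 Inverse M-Kernels of Finite Order

**Definition 1** (Order). A symmetric kernel has *order $N$* if its Gram matrix at any set of at most $N$ distinct points is an inverse M-matrix.

For $y\notin X$, row $y$ of $K_{X\cup\{y\}}^{-1}$ is a positive multiple of $(1,-\lambda(y))$ whenever this matrix is positive definite. Hence a strictly positive definite kernel has order $N+1$ if and only if interpolation at every design of at most $N$ points preserves non-negativity.

On a metric space $(\mathcal X,D)$ we consider

$$k_{\alpha,t}=e^{-t\rho},\qquad \rho=D^\alpha,\qquad 0<\alpha<1,\quad t>0.$$

On $\mathbb R^d$ we use the Euclidean distance. There $k_{\alpha,t}$ is strictly positive definite, and by scaling its order does not depend on $t$.

### 3.1 Reduction to a Minimum Principle

We say that $\rho$ satisfies $\mathrm{MP}(m)$ if, for every non-empty set $Z$ of at most $m$ points, all weights $\nu_w>0$ and every $y$,

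$$\sum_{w\in Z}\nu_w\rho(y,w)\ \ge\ \min_{z\in Z}\sum_{w\in Z}\nu_w\rho(z,w).$$

We call the sum a *potential* and the points of $Z$ its *atoms*. Whether such sums are minimized at a data point is also of interest in robust estimation [1].

The next lemma uses three classical ideas: the Kelvin transform [10], the link between domination principles and inverse M-matrices, and the preservation of potential matrices under increasing convex functions (see [3] for the last two). The additional task is to count atoms. For $x\in\mathcal X$, define a symmetric function $\rho_x$ on $(\mathcal X\setminus\{x\})\cup\{\infty\}$ by

$$\rho_x(z,w)=\frac{\rho(z,w)}{\rho(z,x)\rho(w,x)},\qquad \rho_x(z,\infty)=\frac1{\rho(z,x)},\qquad\rho_x(\infty,\infty)=0.$$

**Lemma 2.** *Let $N\ge3$. If every $\rho_x$ satisfies $\mathrm{MP}(N-1)$, then $k_{\alpha,t}$ has order $N$ for all $t>0$.*

*Proof.* Fix $x\ne y$ and a non-empty set $Z$ of at most $N-2$ other points. Put $G(z,w)=\rho(z,x)+\rho(w,x)-\rho(z,w)$. For weights $c_w>0$ on $Z$, write $Gc=\sum_wc_wG(\cdot,w)$ and $M=\max_ZGc$. We first show that

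$$Gc(y)\le M.\tag{3}$$

Let $b=\sum_wc_w\rho(w,x)$ and $P=\sum_wc_w\rho(w,x)\rho_x(\cdot,w)$. For every $z\in\mathcal X\setminus\{x\}$,

$$\frac{M-Gc(z)}{\rho(z,x)}=P(z)+(M-b)\rho_x(z,\infty)-P(\infty).$$

The left side is non-negative on $Z$. The minimum principle gives some $z\in Z$ with $P(z)\le P(\infty)$, so $M\ge b$. Thus $P+(M-b)\rho_x(\cdot,\infty)$ is a potential with at most $N-1$ atoms. It is at least $P(\infty)$ at each atom, and therefore at $y$. This proves (3).

Write $k=k_{\alpha,t}$, and note that $k(z,w)=k(z,x)k(w,x)e^{tG(z,w)}$. Given $\lambda_w>0$ on $Z$, put $k\lambda=\sum_w\lambda_wk(\cdot,w)$ and $c_w=\lambda_wk(w,x)e^{tG(y,w)}$. Choose $z\in Z$ with $Gc(z)=M$. Then

$$\frac{k\lambda(z)}{k(z,x)}-\frac{k\lambda(y)}{k(y,x)}=\sum_wc_w\big(e^{t(G(z,w)-G(y,w))}-1\big)>t\big(M-Gc(y)\big)\ge0.\tag{4}$$

The inequality is strict because $G(z,z)-G(y,z)=\rho(x,z)+\rho(z,y)-\rho(x,y)>0$ for $\alpha<1$.

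We now induct on the number $n$ of points, the case $n\le2$ being immediate. Let $3\le n\le N$ and $|S|=n$. Take distinct $x,y\in S$ and put $Z=S\setminus\{x,y\}$. By induction and Lemma 1, $\lambda=K_Z^{-1}\mathbf k_Z(x)$ is non-negative and non-zero. Since $k\lambda=k(\cdot,x)$ on $Z$, applying (4) to the support of $\lambda$ gives $k\lambda(y)<k(x,y)$. Hence

$$(\operatorname{adj}K_S)_{xy}=-\det K_Z\cdot\big(k(x,y)-k\lambda(y)\big)<0.$$

The diagonal of the adjugate is positive by induction. If $K_S$ were singular, its adjugate would therefore equal $vv^\top$ for some $v$. For $n\ge3$, such a matrix cannot have all off-diagonal entries negative. So $\det K_S\ne0$ for every $t$. As $K_S\to I$ for $t\to\infty$, the determinant is positive, and $K_S^{-1}$ has the required signs. ■

**Lemma 3.** *If a translation-invariant kernel on $\mathbb R^d$ has order $m+2$, then its weights at any set $Z$ of at most $m$ points satisfy $\lambda(y)\ge0$ and $\sum_z\lambda_z(y)\le1$.*

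*Proof.* We may assume $y=0\notin Z$. Regard $k$ as an even non-negative function, and $\lambda$ as a measure of mass $S$ with reflection $\check\lambda$. Lemma 1 gives $\lambda\ge0$ and $k*\lambda\le k$ everywhere, so also $k*\check\lambda\le k$. Iteration gives $(k*\lambda^{*n}*\check\lambda^{*n})(0)\le k(0)$. Consequently the squared masses of the atoms of $\lambda^{*n}$ sum to at most $1$. There are at most $(n+1)^m$ atoms, so $S^{2n}\le(n+1)^m$ for all $n$. Hence $S\le1$. ■

On $\mathbb R^d$, the inversion $z\mapsto(z-x)/|z-x|^2$, $\infty\mapsto0$, identifies $\rho_x$ with $\rho$. Conversely, if $k_{\alpha,t}$ has order $N$, Lemma 3 gives $k\nu(y)=\sum_z\lambda_z(y)\,k\nu(z)\le\max_Zk\nu$ for positive $\nu$ with at most $N-2$ atoms. Expanding to first order as $t\to0$ gives the minimum principle. Thus, on $\mathbb R^d$,

$$\mathrm{MP}(N-1)\ \Longrightarrow\ k_{\alpha,t}\text{ has order }N\ \Longrightarrow\ \mathrm{MP}(N-2).\tag{5}$$

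On the line, a potential is concave between consecutive atoms and increases away from their convex hull, so every order is attained.

### 3.2 Construction in Every Dimension

**Theorem 1** (Kernels of prescribed order). *Let $N\ge3$ and $0<\alpha<1$.*

*(a) On every $\mathbb R^d$, the kernel $k_{\alpha,t}$ has order $N$ for all $t$ if $N\le2+1/(2^\alpha-1)$.*

*(b) On every metric space, the same holds if $\alpha\le1/2$ and $N\le2+1/(4^\alpha-1)$.*

*(c) If $N\ge3+1/(4^\alpha-1)$, then $k_{\alpha,t}$ fails to have order $N$ for some metric space and some $t$.*

*Proof.* We claim that, for any metric $D$ and $0<a\le1$, the power $D^a$ satisfies $\mathrm{MP}(m)$ when $(m-1)(2^a-1)\le1$. The function

$$s\mapsto(1+e^s)^a-1=a\int_{-\infty}^se^u(1+e^u)^{a-1}du$$

is log-concave, because its integrand is. The tangent to its logarithm at $s=0$ gives a $\theta$ with $(1+u)^a-1\le(2^a-1)u^\theta$ for all $u>0$. For $y\notin Z$, put $r_w=D(y,w)$ and $\mu_w=\nu_wr_w^a$. Choose $z$ maximizing $\mu_zr_z^{-\theta}$. Since $D(z,w)\le r_z+r_w$,

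$$\sum_w\nu_w\big(D(z,w)^a-r_w^a\big)\le-\mu_z+(2^a-1)\sum_{w\ne z}\mu_w(r_z/r_w)^\theta\le0.$$

This proves the claim, and (a) follows from (5).

For (b), it suffices by Lemma 2 and the claim to show that $\rho_x^{1/(2\alpha)}$ is a metric. The triangle inequalities involving $\infty$ follow from those for $D$. The others are the known Ptolemy inequality for $\sqrt D$ (see [5]), which we verify. Let $p\le p'$ and $q\le q'$ be the two pairs of opposite sides of a quadrilateral. The product of its diagonals is at most

$$(p+q)\min(p'+q,\ p+q')\le pp'+qq'+2pq\le\big(\sqrt{pp'}+\sqrt{qq'}\big)^2.$$

For (c), take the graph metric of the complete bipartite graph with parts $\{x,y\}$ and $Z$, where $|Z|=m=N-2$. Put $q=2^\alpha$ and $v=e^{-tq}$. The Schur complement entry at $(x,y)$ has the sign of

$$v\big(1+(m-1)v\big)-me^{-2t}=t\big(2m-(2m-1)q\big)+O(t^2).$$

It is negative for small $t$, since $m\ge q^2/(q^2-1)>q/(2q-2)$. By Lemma 1, order $N$ fails. ■

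### 3.3 Exact Asymptotic Order in the Plane

For small $\alpha$, the function $\ell(r)=(r^\alpha-1)/\alpha$ is close to $\log r$. Planar logarithmic potentials obey a minimum principle, so a counterexample must amplify an error of relative size $\alpha$. The next theorem finds the number of points that this takes. Its proof borrows the logarithmic test function used for the strong maximum principle with integrable potentials (see [2]).

**Theorem 2** (Planar threshold). *As $\alpha\to0$, the largest order of $k_{\alpha,t}$ on $\mathbb R^2$ is*

$$(8+o(1))\,\frac{\log(1/\alpha)}{\alpha}.$$

*Proof.* Put $\Lambda=\log(1/\alpha)$ and identify $\mathbb R^2$ with $\mathbb C$. By (5), we must estimate the least $m$ for which $\mathrm{MP}(m)$ fails. For a potential $P$ with non-zero atoms, put $\mu_w=\nu_w|w|^\alpha$ and

$$U(\zeta)=\frac{P(\zeta)-P(0)}\alpha=\sum_w\mu_w\,\ell(|1-\zeta/w|).$$

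**Upper bound.** Fix $h,\varepsilon>0$, and set

$$c_h=\sum_{j\ge1}hje^{-4hj}=\frac h{4\sinh^2(2h)},\qquad n=\Big\lceil\frac{1+\varepsilon}{\alpha c_h}\Big\rceil.$$

Place atoms at $e^{jh}\omega$, for $0\le j\le J$ and $\omega^n=1$, with $\mu_w=e^{4hj}/n$. At an atom on circle $i$,

$$U=\sum_{j=0}^Je^{4hj}A\big(e^{(i-j)h}\big),\qquad A(r)=\frac1n\sum_{\omega^n=1}\ell(|1-r\omega|).$$

Since $\ell\ge\log$ and $\prod_{\omega\ne1}|1-\omega|=n$, we have $A(1)\ge-1/(\alpha n)\ge-c_h/(1+\varepsilon)$. Similarly, $A(r)\ge n^{-1}\log(r^n-1)=\log r-o(1)$, uniformly for $r\ge e^h$.

For $r\le e^{-h}$, expand $(1-\xi)^{\alpha/2}=1-\sum_{j\ge1}a_j\xi^j$, where $0<a_j\le a_1=\alpha/2$. Keep the coefficients of index $0$ and $1$ in the discrete Parseval identity. For small $\alpha$, this gives

$$1+\alpha A(r)\ge(1-\alpha r^n)^2+\alpha^2r^2/4.$$

As $n$ is of order $1/\alpha$, it follows that $A(r)\ge\alpha r^2/5$. Thus only the term $j=i$ can be negative.

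Choose $i_0$ with $\sum_{j\le i_0}hje^{-4hj}>c_h/(1+\varepsilon)$. For $i\ge i_0$, the preceding $i_0$ circles outweigh the negative term. For $i<i_0$, circle $J$ contributes at least $\alpha e^{2hJ}/5$. This exceeds $e^{4hi_0}c_h$ for a suitable $J=\Lambda/(2h)+O_{h,\varepsilon}(1)$. Then $U>0=U(0)$ at all atoms, so the minimum principle fails with

$$n(J+1)=(1+\varepsilon+o(1))\,\frac{2\sinh^2(2h)}{h^2}\cdot\frac\Lambda\alpha$$

atoms. The constant tends to $8$ as $h,\varepsilon\to0$.

**Lower bound.** Suppose that $\mathrm{MP}(m)$ fails. We may assume $\alpha m\le8\Lambda$. The offending potential tends to infinity, so it has a global minimizer, which is not an atom. Translate this point to $0$. Then $U\ge0$, and the vanishing of the gradient gives $\sum_w\mu_w/w=0$.

Fix $1<\theta<2$ and normalize so that $\sum_w\mu_w|w|^{-\theta}=1$. Put $\kappa=\alpha\Lambda$ and $\beta=\alpha\Lambda^2$. Below, $\alpha$ is small and constants depend only on $\theta$.

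*Step 1: a logarithmic potential.* Let $\eta$ be a rotation-invariant complex random variable whose modulus $\sigma$ satisfies $\Pr(\sigma\le u)=(2u)^\kappa$ for $0\le u\le1/2$. Then $\mathbb E\sigma\le\kappa$, and $\log\sigma$ has density at most $\kappa$. Let $L(\delta)=\mathbb E\log\max(\delta,\sigma)$. It equals $\log\delta$ for $\delta\ge1/2$, and

$$\delta L'(\delta)=\min\big(1,(2\delta)^\kappa\big),\qquad L(0)=-\log2-1/\kappa.$$

Define

$$V(\zeta)=\sum_w\mu_wL(|1-\zeta/w|)=\sum_w\mu_wg(\zeta/w),\qquad g(\xi)=L(|1-\xi|)+\operatorname{Re}\xi.$$

Since $L(|\xi|)=\mathbb E\log|\xi-\eta|$, the function $V$ is continuous and subharmonic, with $\Delta V=2\pi\sum_w\mu_w\operatorname{Law}(w(1+\eta))$.

For $\delta=|1-\xi|$ we have $L(\delta)-\ell(\delta)\ge-C\alpha\min(|\xi|^2,|\xi|)$. If $\delta\ge1/4$, this follows from $L\ge\log$ and $\ell(\delta)-\log\delta\le\frac\alpha2\max(1,\delta^\alpha)\log^2\delta$. If $\delta<1/4$, then $|\xi|>3/4$, and $L-\ell$ is non-increasing on $[0,1/4]$ because $(2\delta)^\kappa\le(2\delta)^{2\alpha}\le\delta^\alpha$ there. Using $U\ge0$, we obtain

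$$V(\zeta)\ge-C\alpha\sum_w\mu_w\min\big(|\zeta/w|^2,|\zeta/w|\big)\ge-C\alpha|\zeta|^\theta.\tag{6}$$

At an atom $z$, the term $w=z$ gains $L(0)-\ell(0)=(1-o(1))/\alpha$. Hence

$$(1-o(1))\,\mu_z/\alpha\le V(z)+C\alpha|z|^\theta.\tag{7}$$

Set $W=V+\beta|\zeta|^\theta$. By (6), $W\ge\beta|\zeta|^\theta/2$.

*Step 2: the cost of one atom.* We claim that

$$\mathbb E\big(g(\xi)-g(\xi(1+\eta))\big)_+\le C\kappa|\xi|^\theta.$$

For $|\xi|\le1/4$, use $\mathbb E\sigma\le\kappa$ and the bound $|\nabla g(\xi')|\le C|\xi'|$ on $|\xi'|\le3/8$. For $|\xi|>1/4$, the real part contributes at most $\kappa|\xi|$. Since $0\le\delta L'(\delta)\le1$, the $L$ term drops by at most $\log_+\big(1/\big|1-\sigma|\xi|/\delta\big|\big)$, where $\delta=|1-\xi|$; it does not drop if $\delta=0$. The expectation of this bound is at most $\kappa\int_{\mathbb R}\log_+(1/|1-e^u|)\,du\le C\kappa$. This proves the claim.

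Summing over $w$ gives $\mathbb E\big(V(z)-V(z(1+\eta))\big)_+\le C\kappa|z|^\theta$. Divide (7) by $W(z(1+\eta))$, which is at least $V(z(1+\eta))$ and at least $\beta|z|^\theta/8$. Taking expectations and using $\kappa/\beta\to0$, we get $\mu_z\,\mathbb E[1/W(z(1+\eta))]\le(1+o(1))\alpha$. Therefore

$$\frac1{2\pi}\int\frac{\Delta V}W\le(1+o(1))\,\alpha m.\tag{8}$$

*Step 3: an energy bound.* Use cylinder coordinates $\zeta=e^{s+i\vartheta}$, and let $\varphi=\log\big(W/(\beta e^{\theta s})\big)$. With derivatives taken in $(s,\vartheta)$,

$$\frac{\Delta V}W=\Delta\varphi+2\theta\varphi_s+|\nabla\varphi|^2+\theta^2(1-e^{-\varphi}).$$

Near $0$, the function $V$ is harmonic and $O(|\zeta|^2)$. Near infinity it is harmonic and $O(\log|\zeta|)$. Thus $\varphi$ and $\nabla\varphi$ decay exponentially at both ends of the cylinder. Near an atom $w$ the gradient is $O(|\zeta-w|^{\kappa-1})$, so atoms produce no boundary terms. The first two terms therefore integrate to zero.

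By the first inequality in (6), the negative part of $1-e^{-\varphi}=V/W$ has integral at most

$$\frac{C\alpha}\beta\int_0^\infty\min(r^2,r)\,r^{-\theta-1}dr=o(1).$$

So (8) yields

$$\frac1{2\pi}\iint\Big(|\nabla\varphi|^2+\theta^2(1-e^{-\varphi})_+\Big)ds\,d\vartheta\le(1+o(1))\,\alpha m+o(1)=O(\Lambda).\tag{9}$$

*Step 4: a circle on which $\varphi$ is large.* Let $B>0$ be the maximum of $V(\zeta)/|\zeta|^\theta$, attained at $\zeta_*$. Dividing (7) by $|z|^\theta$ and summing gives $1\le2\alpha m(B+C\alpha)$. Hence $B\ge1/(20\Lambda)$.

On the circle of radius $R=2|\zeta_*|$ we have $V\le BR^\theta$. By subharmonicity, the Poisson integral of $V$ at $\zeta_*$ is at least $BR^\theta/4$, and the Poisson kernel there is at most $3$. Thus $V\ge BR^\theta/8$ on at least $1/24$ of the circle. On that part, $\varphi\ge\log(B/(8\beta))\ge\Lambda-O(\log\Lambda)$.

Let $s_0=\log R$, and let $\bar\varphi$ be the mean of $\varphi(s_0,\cdot)$. Each angular Fourier coefficient satisfies $|\varphi_j(s_0)|^2\le\int_{-\infty}^{s_0}(|\varphi_j'|^2+|\varphi_j|^2)\,ds$. Summing over $j\ne0$ gives

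$$\int|\varphi(s_0,\vartheta)-\bar\varphi|^2d\vartheta\le\iint|\nabla\varphi|^2=O(\Lambda).$$

Consequently $\bar\varphi\ge\Lambda-O(\sqrt\Lambda)$.

*Step 5: conclusion.* The integrand in (9) is at least $2\theta|\varphi_s|(1-e^{-\varphi})_+$. For fixed $\vartheta$, the function $\varphi$ goes from $0$ to $\varphi(s_0,\vartheta)$ and back to $0$. The integral over $s$ is therefore at least $4\theta(\varphi(s_0,\vartheta)-1)$. Averaging over $\vartheta$ gives $\alpha m\ge(4\theta-o(1))\Lambda$. Letting $\theta\to2$ completes the proof. ■

### 3.4 Linear Universal Approximators in the Plane

Call designs $X_N\subset[0,1]^2$ with $|X_N|\le N$ *well spread* if there is a $c>0$ with the following property. For each $\varepsilon\in(0,1)$ and all large $N$, every axis-parallel subsquare of side $\varepsilon$ contains at least $c\varepsilon^2N$ design points at mutual distances at least $N^{-1/2}$.

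Regular grids are well spread. So, almost surely, are independent samples from a density bounded below. To see this, count the occupied cells of mesh $N^{-1/2}$ in every second row and column, and apply McDiarmid's inequality and the Borel–Cantelli lemma.

**Theorem 3** (Universal approximation). *Let $k_N(x,y)=\exp(-|x-y|^{\alpha_N})$, where $N\alpha_N\to\infty$ and $\alpha_N\le7(\log N)/N$.*

*(a) For all large $N$ and every $X\subset\mathbb R^2$ with $|X|\le N$, the weights (1) are non-negative and sum to at most one. In particular, model (2) is non-negative on all of $\mathbb R^2$.*

*(b) If $X_N$ is well spread, then $I_{X_N}f\to f$ uniformly on $[0,1]^2$ for every continuous $f$. For $f\ge0$, these interpolants belong to model (2).*

*Proof.* By Theorem 2, $k_N$ has order $N+2$ for large $N$. Lemma 3 gives (a).

For (b), write $\alpha=\alpha_N$ and $\psi(r)=(e/\alpha)(e^{-r^\alpha}-e^{-2^\alpha})$. This function is decreasing, with $0\le\psi\le e/\alpha$ on $[0,2]$. Since $\alpha\log^2N\to0$, we have $\psi(r)=\log(2/r)+o(1)$ uniformly on $[N^{-1/2}/2,\,2]$. The interpolation equations and $\sum_w\lambda_w(y)\le1$ imply

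$$\psi(|z-y|)\le\sum_w\lambda_w(y)\,\psi(|z-w|)\qquad(z\in X_N).\tag{10}$$

Fix $0<4\varepsilon<\delta<1$. Given $y\in[0,1]^2$, choose a subsquare of side $\varepsilon$ containing $y$, and let $A$ be its separated set of design points. We average (10) over $z\in A$. The left side is at least $\log(1/\varepsilon)-o(1)$.

For any $w$, at most one point of $A$ is at distance less than $N^{-1/2}/2$ from $w$. For $r\ge N^{-1/2}/2$, packing shows that the fraction of $A$ within distance $r$ is at most $16r^2/(c\varepsilon^2)$. Hence

$$\frac1{|A|}\sum_{z\in A}\psi(|z-w|)\le\log\frac1\varepsilon+C+\frac e{c\varepsilon^2N\alpha}+o(1),$$

where $C$ depends only on $c$. The third term tends to zero because $N\alpha\to\infty$. If $|w-y|>\delta$, the average is at most $\log(4/\delta)+o(1)$.

Let $p(y)$ be the total weight within distance $\delta$ of $y$. We have shown that, uniformly in $y$,

$$\log(1/\varepsilon)\le p(y)\big(\log(1/\varepsilon)+C\big)+\log(4/\delta)+o(1).$$

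Letting $N\to\infty$ and then $\varepsilon\to0$ gives $\inf_yp(y)\to1$. Finally,

$$|I_{X_N}f(y)-f(y)|\le\sup_{|w-y|\le\delta}|f(w)-f(y)|+2(1-p(y))\|f\|_\infty,$$

and $\delta$ is arbitrary. ■

## 4 Limits in Three or More Dimensions

Theorem 3 needs $N\alpha\to\infty$, which Theorem 1 does not supply. We now show that for $d\ge3$ no choice of isotropic profile or bandwidth avoids this obstacle.

**Theorem 4** (Lower bounds for isotropic kernels). *There are absolute constants $C,\omega>0$ such that the following holds for $d\ge3$ and $N\ge N_0(d)$. Let $k(x,y)=k_0(|x-y|)$ be continuous and positive definite on $\mathbb R^d$, with order $N+1$.*

*(a) The function $\gamma=k_0(0)-k_0$ satisfies $\gamma(r)\ge\frac12(r/R)^{C/N}\gamma(R)$ for $0<r\le R$. In particular, $k$ is not Hölder continuous with any exponent above $C/N$.*

*(b) Every linear combination $g$ of at most $N$ functions $k(z,\cdot)$ with $z\in[0,1]^d$ satisfies*

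$$\sup_{x\in[0,1]^d}\big|g(x)-2-\cos(\omega x_1)\big|>\frac1{10}.$$

*Proof.* Put $m=N-1$, and let $C$ denote absolute constants.

*Step 1: a spherical test.* Take $m$ independent uniform points on a sphere of radius $r$ in $\mathbb R^3\subset\mathbb R^d$, with Gram matrix $K$. The weights at the center are $k_0(r)K^{-1}\mathbf 1$, and they sum to at most one by Lemma 3. Since $(\mathbf 1^\top K^{-1}\mathbf 1)(\mathbf 1^\top K\mathbf 1)\ge m^2$, we get $k_0(r)\le\mathbf 1^\top K\mathbf 1/m^2$. Taking expectations,

$$k_0(r)\le\frac{k_0(0)}m+\Big(1-\frac1m\Big)\mathbb E\,k_0(rT),\tag{11}$$

where $T$ is the distance between two independent uniform points of the unit sphere.

By Schoenberg's theorem in $\mathbb R^3$ [12], $k_0(r)=\int\operatorname{sinc}(r\xi)\,d\nu(\xi)$ for a finite positive measure $\nu$ on $[0,\infty)$, where $\operatorname{sinc}u=(\sin u)/u$. As $\operatorname{sinc}$ is the Fourier transform of the uniform measure on the sphere, (11) becomes

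$$\int\big(\operatorname{sinc}(r\xi)-\operatorname{sinc}^2(r\xi)\big)d\nu\le\frac1m\int\big(1-\operatorname{sinc}^2(r\xi)\big)d\nu.$$

*Step 2: each octave carries little spectral mass.* Integrate against $s^{-1}e^{-r/s}dr$, and write $a=s\xi$. The right integrand becomes at most $2a^2/(1+a^2)$. The left integrand becomes $Q(a)/a$, where

$$Q(a)=\arctan a-\arctan2a+\frac{\log(1+4a^2)}{4a}.$$

With $v=a^2$, we have $4vQ'(a)=4v/(1+v)-\log(1+4v)$. This expression starts at zero, increases until $v=2$, and then decreases to $-\infty$. Since $Q(0)=Q(\infty)=0$, it follows that $Q>0$. Moreover, $Q(a)/a\sim a^2/3$ at zero and $Q(a)/a\sim(\log a)/(2a^2)$ at infinity. Hence $a^2/(1+a^2)^2\le CQ(a)/a$.

Define $\Gamma(s)=\int a^2/(1+a^2)\,d\nu$, which is positive because $k$ is not constant. Since $s\Gamma'(s)=2\int a^2/(1+a^2)^2d\nu$, we obtain

$$0\le\frac{s\Gamma'(s)}{\Gamma(s)}\le\frac Cm,\qquad\nu\big([1/s,2/s]\big)\le\frac{C\,\Gamma(s)}m.\tag{12}$$

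For large $m$, this gives $\Gamma(bs)\le\max(1,b)\Gamma(s)$ for all $b>0$. Also $|(1+a^2)^{-1}-\operatorname{sinc}a|\le C\min(a^2,1/a)$. Summing (12) over dyadic intervals therefore yields

$$|\gamma(s)-\Gamma(s)|\le C\,\Gamma(s)/m.\tag{13}$$

Statements (12) and (13) prove (a). From now on, normalize $k$ so that $\Gamma(1)=1$.

*Step 3: oscillation requires a large norm.* On a line, $k_0(r)=\nu(\{0\})+\int e^{iur}q(u)\,du$, where by (12)

$$q(u)=\int_{\xi\ge|u|}\frac{d\nu(\xi)}{2\xi}\le\frac{C\max(1,1/|u|)}{m|u|}.$$

Let $\omega$ be a positive multiple of $2\pi$, and define $\Phi(\phi)=\int_0^1\phi(re_1)\cos(\omega r)\,dr$. The squared norm of this functional on the RKHS is $\int|\chi|^2q$, where $\chi(u)=\int_0^1e^{iur}\cos(\omega r)\,dr$. For $|u|\le\omega/2$ we have $|\chi(u)|\le3|u|/\omega^2$. For the remaining $u$, use $q\le C/(m\omega)$ and Plancherel's identity. We get

$$|\Phi(\phi)|^2\le\frac C{m\omega}\|\phi\|_k^2.\tag{14}$$

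*Step 4: the data can be fitted with a small norm.* Let $X$ be the set of centers of $g$, and let $E(v)=v^\top K_X^{-1}v$. Lemma 3, applied to each $X\setminus\{z\}$, shows that the row sums of $K_X^{-1}$ are non-negative. Thus $E$ is a non-negative combination of the terms $(v_z-v_w)^2$ and $v_z^2$. It follows that $E$ does not increase under $1$-Lipschitz maps fixing zero, and that $E(\max_iv_i)\le\sum_iE(v_i)$.

Put $f(x)=2+\cos(\omega x_1)$ and $\varepsilon=1/(100\omega)$. By (12) and (13), $7/8\le\gamma\le9/8$ on $[\varepsilon,\sqrt{d+3}]$ once $N$ is large in terms of $d$ and $\omega$. For $z\in X$, let $v_z=k(z,\cdot)-k(-e_1,\cdot)$. Then $E(v_z|_X)\le\|v_z\|_k^2\le3$ and $v_z(z)\ge3/4$. Also $v_z(w)\le1/4$ for $w\in X$ with $|w-z|\ge\varepsilon$. On $X$, define

$$b_z=\min\big(1,\,2(v_z-\tfrac14)_+\big),\qquad F=\max_{z\in X}f(z)b_z.$$

Then $f\le F\le f+1/100$ on $X$, and $E(F)\le108N$. So $\phi=I_XF$ satisfies $\|\phi\|_k^2\le108N$.

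*Step 5: contradiction.* Suppose that $|g-f|\le1/10$ on the cube. Then $0.9\le g\le3.1$ there. Since $g=I_Xg$ and the weights are non-negative, they sum to less than $4$ at every point of the cube. Hence $|\phi-g|\le0.44$ and $|\phi-f|\le0.54$ on the cube. Therefore

$$\Phi(\phi)\ge\frac12-0.54\cdot\frac2\pi>\frac1{10}.$$

But (14) gives $|\Phi(\phi)|^2\le C/\omega$. Taking $\omega$ to be a large absolute constant proves (b). ■

**Corollary 1** (Order for $d\ge3$). *For $d\ge3$ and $0<\alpha<1$, the largest order of $k_{\alpha,t}$ on $\mathbb R^d$ lies between $1/(\alpha\log2)$ and $3+5.2/\alpha$.*

*Proof.* Theorem 1(a) gives the lower bound, since $\lfloor2+1/(2^\alpha-1)\rfloor\ge1/(1-2^{-\alpha})\ge1/(\alpha\log2)$. The derivation of (11) applies to any order $m+2\ge3$. Letting $t\to0$ there gives $(1-1/m)\,\mathbb ET^\alpha\le1$. The variable $T$ has density $u/2$ on $[0,2]$, so $\mathbb ET^\alpha\ge1+\alpha\,\mathbb E\log T=1+\alpha(\log2-\frac12)$. Hence $m\le1+5.2/\alpha$. ■

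## 5 Discussions

We have studied the inverse M-property at the matrix size that a learning problem actually uses. A small exponent removes the need for a diagonal shift on every metric space. Among continuous isotropic positive definite kernels depending only on $N$, non-negativity at all designs is compatible with uniform convergence in the plane, and is incompatible with it in every higher dimension.

**Future Work and Limitations.** The planar kernels become rougher as $N$ grows, so Theorem 3 concerns a sequence of kernels, whereas the one-dimensional result of [9] uses a single kernel. We prove no convergence rate, expect the rate to be slow, and make no claim of practical efficiency. The constant $8$ is sharp for the powered exponential family, and we do not know whether other planar profiles do better. Theorem 4 assumes isotropy and the order condition on all of $\mathbb R^d$. It does not cover anisotropic kernels or guarantees restricted to special designs, such as product kernels on Cartesian grids. Whether isotropy can be dropped from that theorem remains open.

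## References

[1] François Bavaud. Robust estimation through Schoenberg transformations. arXiv:1102.4359, 2011.

[2] Haïm Brezis and Augusto C. Ponce. Remarks on the strong maximum principle. *Differential and Integral Equations*, 16:1–12, 2003.

[3] Claude Dellacherie, Servet Martínez, and Jaime San Martín. *Inverse M-Matrices and Ultrametric Matrices*. Lecture Notes in Mathematics 2118. Springer, 2014.

[4] Michel Deza and Hiroshi Maehara. Metric transforms and Euclidean embeddings. *Transactions of the American Mathematical Society*, 317:661–671, 1990.

[5] Thomas Foertsch, Alexander Lytchak, and Viktor Schroeder. Nonpositive curvature and the Ptolemy inequality. *International Mathematics Research Notices*, 2007.

[6] Charles R. Johnson. Inverse M-matrices. *Linear Algebra and its Applications*, 47:195–216, 1982.

[7] Charles R. Johnson and Ronald L. Smith. Positive, path product, and inverse M-matrices. *Linear Algebra and its Applications*, 421:328–337, 2007.

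[8] Charles R. Johnson and Ronald L. Smith. Path product matrices and eventually inverse M-matrices. *SIAM Journal on Matrix Analysis and Applications*, 29:370–376, 2007.

[9] Hideaki Kim. Inverse M-kernels for linear universal approximators of non-negative functions. In *Advances in Neural Information Processing Systems 37*, 2024.

[10] Naum S. Landkof. *Foundations of Modern Potential Theory*. Springer, 1972.

[11] Rongrong Lin, Guohui Song, and Haizhang Zhang. Multi-task learning in vector-valued reproducing kernel Banach spaces with the $\ell^1$ norm. arXiv:1901.01036, 2019.

[12] Isaac J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39:811–841, 1938.
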